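# Counting the Stable Operating Points of Fixed-Voltage Radial Microgrids with Losses and Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

A droop-controlled microgrid is expected to settle at a predictable operating point. With fixed voltage magnitudes, a lossless radial network has at most one stable operating point. This paper determines how far that guarantee fails when the lines are lossy. For the fixed-voltage angle model with positive damping at each of $n$ buses, we prove three results. (1) A radial microgrid has at most $2^{n-2}$ small-signal stable operating points, whatever its filters. Every lossy path attains this number for suitable injections and one suitable droop gain. (2) Every tree with positive $R/X$ ratios has, for suitable line lengths, injections and droop gains, at least $\varphi^{n-2}$ operating points that are stable for every common filter time constant, where $\varphi$ is the golden ratio. (3) A star has at most $O(n^4\varphi^n)$ stable operating points. Hence neither of the bases $2$ and $\varphi$ can be improved. The constructions are worst cases that operate near line transfer limits.

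## 1 Introduction

The inverters of an islanded microgrid commonly share load through frequency droop acting on filtered power measurements [1, 2]. No central agent selects the line flows. It therefore matters how many stable operating points the network can reach with the same set points.

For radial networks, Al Maruf, Ostadijafari, Dubey and Roy [1, Corollary 3] proved that an operating point without *critical lines* is stable for all filter time constants, even with losses. A line is critical when its angle difference reaches $\arctan(X/R)$. They also state that such an operating point always exists. For lossless trees this criterion misses nothing: a feasible network generically has $2^{n-1}$ operating points, and only the one without critical lines is stable [3]. Multistability in lossless networks requires cycles, which can produce exponentially many stable points [3, 4].

Less is known for lossy trees. Delabays, Jafarpour and Bullo [5, Theorem 3] proved that at most one operating point has no critical line. The closest work to ours is that of Balestra, Kaiser, Manik and Witthaut [6]. They parametrized the solutions on a lossy tree with a slack bus by one sign per line, and found numerically that two solutions can be stable on a four-bus star. Multiple stable solutions have also been reported in distribution models with variable voltages [7]. Algebraic bounds [8, 9] count all power flow solutions, stable or not. To our knowledge, the largest possible number of stable operating points of a lossy radial network has not been determined.

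We determine this number, which measures how much the criterion of [1] can miss. As in [1], voltage magnitudes are fixed and every bus has positive damping. Below, $F_k$ denotes the Fibonacci numbers, with $F_0=0$ and $F_1=1$. The contributions are as follows.

*1) The exact maximum.* A radial microgrid has at most $2^{n-2}$ stable operating points. Every lossy path with prescribed impedances attains this bound for suitable injections and a suitable droop gain at one end.

*2) A lower bound for every topology.* Every tree with prescribed positive $R/X$ ratios supports $\prod_i F_{\deg(i)+1}\ge\varphi^{n-2}$ operating points that are stable for every common filter time constant, if line lengths, injections and droop gains are chosen suitably. In these examples every operating point has a critical line. So the existence statement in [1, Corollary 3] can fail even when stable operation is possible.

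*3) A converse for stars.* A star has at most $O(n^4F_n)$ stable operating points, whatever its filters. If a leaf is a slack bus, as in [6], the maximum for lossy stars is exactly $F_n$.

## 2 Modeling

### 2.1 Network Model

Let the network be a tree $\mathcal T$ with $n\ge2$ buses and fixed voltage magnitudes $V_i>0$. Line $(i,k)$ has resistance $R_{ik}\ge0$ and reactance $X_{ik}>0$. Set

$$a_{ik}=\frac{V_iV_k}{|R_{ik}+jX_{ik}|},\qquad \beta_{ik}=\arg(R_{ik}+jX_{ik})\in(0,\pi/2].$$

A line is *lossy* if $\beta_{ik}<\pi/2$, and a tree is lossy if all its lines are. Changing the length of a line changes $a_{ik}$ and preserves $\beta_{ik}$. The structure-preserving model of [1] is

$$m_i\ddot\theta_i+d_i\dot\theta_i=f_i(\theta):=p_i+\sum_{k\in adj(i)}a_{ik}\cos(\theta_i-\theta_k+\beta_{ik}).\tag{1}$$

The *injection* $p_i$ is nominal generation minus nominal load minus the self-conductance term $V_i^2G_{ii}$. It may have either sign.

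We assume $d_i>0$ and $m_i=d_iT_i\ge0$. At an inverter bus without frequency-dependent load, $1/d_i$ is the droop gain and $T_i$ is the filter time constant. A load bus has zero or small $m_i$. Constant-power buses are given a small positive $d_i$, as in [1].

### 2.2 Small-Signal Model

An *operating point* is a solution $\theta^0+\Omega t\mathbf 1$ of (1), taken modulo $2\pi$ and modulo a common rotation. The frequency deviation $\Omega$ depends on the losses, so it can differ between operating points.

The Jacobian of $f$ is $-L$, where $L$ is the directed Laplacian with weights

$$w_{ik}=a_{ik}\sin(\theta_i-\theta_k+\beta_{ik}).$$

A line is *critical* unless both of its weights are positive. With $M=\mathrm{diag}(m_i)$ and $D=\mathrm{diag}(d_i)$, define the polynomial

$$\chi(s)=s^{-1}\det(s^2M+sD+L).$$

An operating point is *stable* if all roots of $\chi$ have negative real part, and *regular* if $\chi(0)\neq0$. The value $\chi(0)$ does not depend on $M$.

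We also use the *slack model*, in which a bus $r$ is held at $\theta_r=0$ and its equation is dropped. There $\Omega=0$, and $\chi$ is replaced by

$$\hat\chi(s)=\det(s^2\hat M+s\hat D+\hat L),$$

where a hat on a matrix deletes row and column $r$. Both polynomials have a positive leading coefficient. Hence, at a stable point,

$$\chi(s)>0\quad(\text{respectively } \hat\chi(s)>0)\qquad\text{for all real }s\ge0.\tag{2}$$

### 2.3 Line Coordinates

Root the tree at a bus $r$. Give each line the index $i$ of its end farther from $r$, and set $y_i=\theta_i-\theta_{par(i)}+\beta_i$, where $par(i)$ is the parent of $i$. Then

$$f_i=p_i+a_i\cos y_i+\sum_{c\text{ child of }i}a_c\cos(2\beta_c-y_c),\tag{3}$$

with the second term absent at the root. The two weights of line $i$ are

$$u_i:=w_{i,par(i)}=a_i\sin y_i,\qquad v_i:=w_{par(i),i}=a_i\sin(2\beta_i-y_i).\tag{4}$$

With $x_r=0$ we have $(\hat Lx)_i=u_i(x_i-x_{par(i)})-\sum_c v_c(x_c-x_i)$. This is triangular in the differences along lines. So, for any weights,

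$$\det\hat L=\prod_{i\ne r}u_i.\tag{5}$$

On the torus $\{\theta_r=0\}$, the operating points are the zeros of the map

$$H_i=f_r/d_r-f_i/d_i,\qquad i\ne r.$$

Its Jacobian $H'$ represents $D^{-1}L$ on $\mathbb R^n/\mathrm{span}(\mathbf 1)$. Thus $\det H'=\chi(0)/\det D$, and regular points are isolated.

The slack model is the case $1/d_r=0$. The implicit function theorem therefore gives the following fact.

**Continuation.** Each regular point of the slack model continues to a regular point of (1) for all large $d_r$. As $d_r\to\infty$, row $r$ of $D^{-1}L$ tends to zero. So the eigenvalues of $D^{-1}L$, apart from its trivial zero, tend to those of $\hat D^{-1}\hat L$.

## 3 Small-Signal Stability Analysis

We first prove the general upper bound and show that paths attain it. We then treat arbitrary trees and stars. We use Bézout's theorem in the following form: a square polynomial system has at most as many isolated complex solutions as the product of its degrees [10].

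### 3.1 An Upper Bound for Radial Microgrids

Combining algebraic and topological counts of power flow solutions goes back to Baillieul and Byrnes [8]. The next lemma is known for lossless trees [3, 9] and for the slack model [6].

**Lemma 1:** *A radial microgrid has at most $2^{n-1}$ regular operating points.*

**Proof:** By (3), $H=0$ consists of $n-1$ affine equations in the $2(n-1)$ unknowns $\cos y_i,\sin y_i$. Add the $n-1$ quadratic equations $\cos^2y_i+\sin^2y_i=1$. A regular operating point is a nonsingular, hence isolated, solution of this system. Bézout's theorem gives the bound. $\square$

**Theorem 1:** *For any parameters with $d_i>0$ and $m_i\ge0$, the radial microgrid (1) has at most $2^{n-2}$ stable operating points.*

**Proof:** Take any $N$ stable points. By (2), they are zeros of $H$ with $\det H'>0$. By Sard's theorem and the inverse function theorem, $H$ has a regular value $z$ near $0$ with at least $N$ preimages at which $\det H'>0$.

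The map $H$ sends a compact torus to $\mathbb R^{n-1}$, so it is not onto and has degree zero [11]. The signs of $\det H'$ over the preimages of $z$ therefore sum to zero. Hence there are at least $2N$ preimages. They are regular operating points for the injections $p_i+d_iz_i$, $i\neq r$. Lemma 1 gives $2N\le2^{n-1}$. $\square$

### 3.2 Lossy Paths

A lossless line has $u_i=v_i$. On a lossy line, $u_i$ passes through zero while $v_i$ stays near $\pm a_i\sin2\beta_i\ne0$. We place every line close to such a point, at separated scales. The solutions are then found from the leaves upward, as in [6].

**Lemma 2:** *Consider a rooted lossy tree with fixed angles $\beta_i$, and fix signs $e_i\in\{\pm1\}$. Let $a_i,b_i>0$ depend on $\varepsilon$. Suppose that, as $\varepsilon\to0$, we have $b_i\to0$ for every $i\ne r$, and $a_cb_c=o(a_ib_i^2)$ for every child $c$ of such an $i$. Set*

$$p_i=-e_ia_i\cos b_i-\sum_{c\text{ child of }i}e_ca_c\cos2\beta_c\qquad(i\ne r).$$

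*Then, for small $\varepsilon$ and every $\sigma\in\{\pm1\}^{n-1}$, the slack model has a regular operating point with*

$$u_i=a_ib_i(\sigma_i+o(1)),\qquad v_i=e_ia_i(\sin2\beta_i+o(1)).$$

*At these points $y_i\to0$ if $e_i=1$, and $y_i\to\pi$ if $e_i=-1$.*

**Proof:** Write $y_i=b_iz_i$ if $e_i=1$, and $y_i=\pi-b_iz_i$ otherwise. The equation $f_i=0$ becomes

$$e_ia_i\big[\cos(b_iz_i)-\cos b_i\big]+\sum_ce_ca_c\big[\cos(2\beta_c-e_cb_cz_c)-\cos2\beta_c\big]=0.$$

Suppose that $z_c=\sigma_c+o(1)$ has been found for all children of $i$. The sum is then $O(\sum_ca_cb_c)=o(a_ib_i^2)$. The equation reads

$$\cos(b_iz_i)=1-\tfrac12b_i^2(1+o(1)),$$

and has a solution $z_i=\sigma_i+o(1)$. The weights follow from (4), and regularity follows from (5). $\square$

**Theorem 2:** *Consider a path with buses $0,1,\dots,n-1$. Prescribe its lossy line impedances, its voltages and $d_1,\dots,d_{n-1}>0$. Let $\bar T,\eta>0$. There are injections and a value of $d_0$ for which (1) has $2^{n-2}$ operating points that are stable for all $T_0\ge0$ and all $T_1,\dots,T_{n-1}\in[0,\bar T]$. At each of them, $|\theta_{i-1}-\theta_i-\beta_i|<\eta$ on every line.*

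**Proof:** We first bound the roots in the closed right half-plane. Suppose that $\mathrm{Re}\,s\ge0$ and $(s^2M+sD+L)x=0$ with $x\ne0$. The row $i$ in which $|x_i|$ is largest gives

$$|s|\le|T_is^2+s|\le\|D^{-1}L\|_\infty.\tag{6}$$

The same holds in the slack model.

*The slack model.* Apply Lemma 2 with $r=0$, $e_i=1$ and $b_i=\varepsilon^{3^i}$. Take any of the $2^{n-2}$ sign vectors with $\prod_i\sigma_i=1$. By (5), $\hat\chi(0)>0$ for small $\varepsilon$.

As $\varepsilon\to0$, the matrix $\hat L$ tends to an upper triangular matrix with diagonal $(c_1,\dots,c_{n-2},0)$, where $c_i=a_{i+1}\sin2\beta_{i+1}>0$. Write $\hat\chi(s)=\hat\chi(0)+sC(s)$. Uniformly over $T_i\in[0,\bar T]$, the coefficients of $C$ tend to those of

$$C_0(s)=d_{n-1}(T_{n-1}s+1)\prod_{i=1}^{n-2}(d_iT_is^2+d_is+c_i).$$

This polynomial has no root with $\mathrm{Re}\,s\ge0$, and $C_0(0)>0$.

Suppose that, along a sequence $\varepsilon\to0$ and for some allowed time constants, $\hat\chi$ has roots $s_\varepsilon$ with $\mathrm{Re}\,s_\varepsilon\ge0$. By (6), we may pass to a subsequence along which the time constants converge and $s_\varepsilon\to s_*$. Then $s_*C_0(s_*)=0$, so $s_*=0$. But then $s_\varepsilon=-\hat\chi(0)/C(s_\varepsilon)$ eventually has negative real part, a contradiction.

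We may thus fix $\varepsilon$ so that all $2^{n-2}$ points satisfy the angle bound and are stable in the slack model for all allowed time constants.

*The islanded model.* Fix any $p_0$ and continue these points to large $d_0$. The determinant is linear in its first diagonal entry, so at a continued point

$$\chi(s)/d_0=(T_0s+1)\hat\chi(s)+K(s)/d_0.$$

Here $K$ is a polynomial whose coefficients are bounded independently of $d_0$ and of the allowed time constants.

For $d_0\ge1$, (6) confines the roots with $\mathrm{Re}\,s\ge0$ to a fixed closed half-disc. On it $|T_0s+1|\ge1$. By compactness, $|\hat\chi|$ is bounded away from zero there, uniformly over $T_i\in[0,\bar T]$ and large $d_0$. Hence $\chi$ has no such root when $d_0$ is large. $\square$

*Discussion:* The line angles in Theorem 2 can all be kept below $90^\circ$. Enlarging the angle limits of [1] by an arbitrarily small amount thus raises the worst-case number of stable points from one to the absolute maximum of Theorem 1.

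### 3.3 Arbitrary Lossy Trees

On a branched tree, the limiting matrix above has a zero eigenvalue for every non-root leaf. Its determinant then no longer decides stability. We solve a linear design problem first, and then realize its solution with Lemma 2.

Let $\mathcal S$ be a rooted tree with top vertex $o$. A *design* consists of numbers $\delta_i>0$ for all vertices and $\gamma_i\ne0$ for $i\ne o$. For a sign vector $\sigma=(\sigma_i)_{i\ne o}$, let $L_\sigma$ be the Laplacian with $u_i=\sigma_i$ and $v_i=\gamma_i$. Put

$$P(s)=s\,\mathrm{diag}(\delta_i)+L_\sigma,\qquad A(s)=s^{-1}\det P(s).$$

Let $B(s)$ be the minor of $P$ without row and column $o$, with $B=1$ for a single vertex. By (5), $B(0)=\pm1$. The number

$$S=A(0)/B(0)$$

is the effective damping seen at $o$, and it can be negative. Call $\sigma$ *good* if the roots of $A$ are real, negative and distinct. Then $S\ne0$.

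Two designs with tops $o$ and $c$ are *joined* with parameters $g\ne0$ and $t>0$ as follows. Divide row $c$ of the second design by $t$, that is, divide $\delta_c$ and the $\gamma_i$ of the children of $c$ by $t$. Then make $c$ a child of $o$ and set $\gamma_c=tg$.

**Lemma 3:** *Take good sign vectors of two designs, with data $(A_1,B_1,S_1)$ and $(A_2,B_2,S_2)$. Suppose that $A_1$ and $A_2$ have no common root. For either value of $\sigma_c$, put $\tau=\sigma_c\,\mathrm{sign}\,S_2$. The joined design has*

$$S=S_1+g\tau|S_2|.$$

*If $\tau S/S_1>0$, then the combined sign vector is good for all small $t$.*

**Proof:** Expanding along the new edge gives

$$sA=(sA_1+tgB_1)(sA_2/t+\sigma_cB_2)-tg\sigma_cB_1B_2,\qquad B=B_1(sA_2/t+\sigma_cB_2).$$

Hence

$$tA=sA_1A_2+t(\sigma_cA_1B_2+gB_1A_2).$$

Setting $s=0$ gives $S=S_1+g\sigma_cS_2$.

The polynomial $sA_1A_2$ has simple real roots, and the perturbation is real and of lower degree. So for small $t$ the roots of $A$ are real and simple, and all but one lie near the negative roots of $A_1A_2$. The remaining root is

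$$-t\Big(\frac{\sigma_c}{S_2}+\frac g{S_1}\Big)+O(t^2)=-\frac{t\,\tau S}{S_1|S_2|}+O(t^2),$$

which is negative under the hypothesis. $\square$

**Lemma 4:** *Let vertex $i$ of $\mathcal S$ have $k_i$ children, and let $0<\eta<1$. There is a design with at least $\prod_iF_{k_i+2}$ good sign vectors that satisfy $\big||S|-1\big|<\eta$.*

**Proof:** We use induction on the tree. For a single vertex take $\delta_o=1$.

Let $o$ have $k\ge1$ children. For each child's subtree, choose a design and a family of good sign vectors by induction, with tolerance $\eta/(2k)$. Start from the single vertex $o$ with $\delta_o=\xi$, so that $S=\xi$. Take $\xi=\eta/2$ if $k$ is odd, and $\xi=1-\eta/2$ if $k$ is even. Join the subtrees one at a time, using $g=(-1)^{j-1}$ at step $j$.

Before each join, multiply all $\delta_i$ of the incoming subtree by a factor $\kappa$ near $1$. This divides its roots by $\kappa$ and multiplies its values of $S$ by $\kappa$. There are finitely many sign vectors and their roots are nonzero. So $\kappa$ can be chosen to avoid all common roots while preserving the strict tolerance. For the same reason, one small $t$ serves all sign vectors at that step.

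For every good vector of the incoming subtree, both values of $\tau$ are available through the choice of $\sigma_c$. Replacing $|S_2|$ by $1$ in Lemma 3 gives nominal values of $S$. We keep the following transitions between them.

| Step | $\tau=+1$ | $\tau=-1$ |
|---|---|---|
| $j$ odd ($g=1$) | $\xi\to\xi+1$ and $\xi-2\to\xi-1$ | $\xi\to\xi-1$ |
| $j$ even ($g=-1$) | $\xi-1\to\xi-2$ and $\xi+1\to\xi$ | $\xi-1\to\xi$ |

The accumulated error in $S$ is less than $\eta/2$. Every nominal value has modulus at least $\eta/2$, so the true and nominal signs agree. The transitions with $\tau=1$ preserve the sign, and those with $\tau=-1$ reverse it. By Lemma 3, each of them yields a good vector.

Call $\xi$ and $\xi-1$ inner values, and $\xi+1$ and $\xi-2$ outer values. An inner value can be followed by either type, and an outer value only by an inner one. The walks of length $k$ therefore correspond to binary strings with no two consecutive ones. There are $F_{k+2}$ of these for each choice of good vectors in the subtrees, which gives the required product.

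By the choice of $\xi$, both final nominal values have modulus $1\pm\eta/2$. Hence $\big||S|-1\big|<\eta$. $\square$

**Theorem 3:** *Prescribe a tree $\mathcal T$, its voltages and a positive $R/X$ ratio for each line. Place an inverter at every bus. There are line lengths, injections and droop gains for which (1) has at least*

$$\prod_{i}F_{\deg(i)+1}$$

*operating points that are stable for every common filter time constant $T\ge0$, while every operating point has a critical line. The same lower bound holds in the slack model when the slack bus is a leaf.*

**Proof:** *Linear design.* Root the tree at a leaf $r$, and let $o$ be its neighbor. Apply Lemma 4 to $\mathcal T-r$. Since $k_i=\deg(i)-1$ and $F_2=1$, this gives $\prod_iF_{\deg(i)+1}$ good vectors. Extend each by $\sigma_o=\mathrm{sign}\,S$.

Divide row $o$ by a small $t$, and write $(\delta,\gamma)$ for the resulting design. Add $\sigma_o$ to diagonal entry $o$, and call the resulting matrix $\hat P_\sigma(s)$. Then

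$$t\det\hat P_\sigma=sA+t\sigma_oB,$$

where $A$ and $B$ refer to the design before division. This polynomial has a simple real root near each root of $A$, and one further root $-t/|S|+O(t^2)$. Fix $t$ so that it has $n-1$ distinct negative roots for each selected $\sigma$.

*Realization.* Put $e_o=-1$, and $e_i=\mathrm{sign}\,\gamma_i$ for $i\ne o,r$. Let $b_i=\varepsilon^{\mathrm{dist}(r,i)}$. Working away from the root, set

$$a_o=1,\qquad a_c=\frac{|\gamma_c|\,a_ib_i}{\sin2\beta_c}\quad(c\text{ a child of }i\neq r),\qquad d_i=\delta_ia_ib_i\quad(i\ne r).$$

Then $a_cb_c/(a_ib_i^2)=O(\varepsilon)$. So Lemma 2 provides $2^{n-1}$ regular points of the slack model, at which

$$\frac{u_i}{a_ib_i}\to\sigma_i,\qquad\frac{v_c}{a_ib_i}\to\gamma_c.$$

Thus row $i$ of $s\hat D+\hat L$, divided by $a_ib_i$, tends to row $i$ of $\hat P_\sigma(s)$. Simple real eigenvalues remain real under small real perturbations. So we can fix $\varepsilon$ such that $\hat D^{-1}\hat L$ has distinct positive eigenvalues at each selected point.

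Fix any $p_r$ and continue all $2^{n-1}$ points to a large $d_r$. At the selected points, $D^{-1}L$ has the trivial eigenvalue $0$ and positive eigenvalues $\mu_1,\dots,\mu_{n-1}$. With $M=TD$,

$$\chi(s)=\det D\cdot(Ts+1)\prod_{k=1}^{n-1}(Ts^2+s+\mu_k).$$

All roots have negative real part for every $T\ge0$. The polynomial $\hat\chi$ of the slack model factors in the same way.

*Critical lines.* Since $e_o=-1$, all $2^{n-1}$ constructed points have $v_o<0$, for small $\varepsilon$ and large $d_r$. A point without critical lines is stable when $M=0$ [1, Lemma 2], and hence regular. Its existence would contradict Lemma 1. $\square$

*Discussion:* The free injection $p_r$ can be chosen so that one of the stable points has exactly nominal frequency. The power flow is then solvable, and stably so, although no solution is free of critical lines. The stability statement of [1, Corollary 3] is unaffected, but its existence statement needs an additional hypothesis.

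### 3.4 Stars

We now show that no choice of parameters on a star gives a larger exponential rate. Let $h$ be the hub. For (1) we root the star at $h$, and for the slack model at the slack leaf. Let $J$ be the set of non-root leaves.

The equation of leaf $j\in J$ is $a_j\cos y_j=d_j\Omega-p_j$. Hence

$$u_j=\pm\rho_j(\Omega),\qquad\rho_j(\Omega)=\sqrt{a_j^2-(d_j\Omega-p_j)^2}.$$

The angles $y_j$, $j\in J$, are therefore determined by $\Omega$ and the set $U=\{j\in J:u_j<0\}$.

Put $q_i(s)=m_is^2+d_is$. When $\rho_j(\Omega)>0$, let $\lambda_j(\Omega)$ be the positive solution of $q_j(\lambda)=\rho_j(\Omega)$. Let $v_j^-(\Omega)$ be the value of $v_j$ on the branch $u_j<0$.

Call $U$ *admissible at $\Omega$* if the numbers $\lambda_j$, $j\in U$, are defined and distinct and, in order of decreasing $\lambda_j$, the signs of the $v_j^-$ are $+,-,+,\dots$. The empty set is admissible. This sign rule is akin to the parity interlacing condition of Youla, Bongiorno and Lu [12].

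**Lemma 5:** *At a stable operating point of a star, $U$ is admissible. For each $\Omega$, at most $F_{|J|+2}$ sets are admissible.*

**Proof:** Eliminating the leaves gives

$$s\chi(s)=q_h\prod_{j\in J}(q_j+u_j)+\sum_{j\in J}v_jq_j\prod_{k\in J\setminus\{j\}}(q_k+u_k).\tag{7}$$

In the slack model, $\hat\chi$ is the right-hand side with $q_h+u_h$ in place of $q_h$.

For $j\in U$, evaluate at $s=\lambda_j$. By (2),

$$v_j^-\rho_j\prod_{k\in J\setminus\{j\}}\big(q_k(\lambda_j)+u_k\big)>0.$$

A factor with $k\notin U$ is positive. A factor with $k\in U$ has the sign of $\lambda_j-\lambda_k$. This proves admissibility.

For the count, list the leaves with $\rho_j>0$ by decreasing $\lambda_j$, breaking ties arbitrarily, and read the signs of the $v_j^-$. Let $N_0$ and $N_1$ count the subsequences $+,-,+,\dots$ of even and odd length found so far. Initially $(N_0,N_1)=(1,0)$. A plus sign replaces $N_1$ by $N_0+N_1$, a minus sign replaces $N_0$ by $N_0+N_1$, and a zero changes nothing. By induction, after $k$ symbols the larger count is at most $F_{k+1}$ and the smaller is at most $F_k$. Their sum is at most $F_{k+2}$. $\square$

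It remains to control the unknown frequency. We count zeros with Wronskians, as in [14], using a theorem of Pólya [13]. Let $g_1,\dots,g_K$ be smooth functions on an interval, and let $W_k$ be the Wronskian of the first $k$. If none of $W_1,\dots,W_K$ vanishes anywhere on the interval, then every nontrivial linear combination of the $g_k$ has at most $K-1$ zeros there.

**Theorem 4:** *There is an absolute constant $C$ such that every star with $n\ge3$ buses, $d_i>0$ and $m_i\ge0$ has the following properties.*

*(a) If a leaf is a slack bus, there are at most $F_n$ stable operating points.*

*(b) Model (1) has at most $Cn^4F_n$ stable operating points.*

*(c) At most $Cn^5$ stable operating points of (1) have all line angles below $90^\circ$ in modulus.*

**Proof:** (a) Here $\Omega=0$ and $|J|=n-2$, so at most $F_n$ sets $U$ are admissible. Given $U$, the hub equation fixes $\cos y_h$. This leaves at most two points, with opposite values of $u_h$. By (2) and (5), at most one of them is stable.

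(b) Let $I$ be the compact interval on which all $\rho_j$ are real. If it has no interior, Lemma 5 suffices. Otherwise $\rho_j$, $\lambda_j$ and $v_j^-$ are analytic in its interior. By (3), the hub equation is $E_U(\Omega)=0$, where

$$E_U(\Omega)=p_h-d_h\Omega+\sum_{j\in J}\big[(d_j\Omega-p_j)\cos2\beta_j+u_j\sin2\beta_j\big].$$

Every $E_U$ lies in the span of $1,\ \Omega-\min I$ and the $\rho_j$. Choose a basis $g_1,\dots,g_K$ from these $n+1$ functions. Each $g_k$ has the form $\sqrt Q$, with $Q$ a polynomial of degree at most two that is positive inside $I$.

Cut $I$ at its endpoints and at the following interior points, none of which depends on $U$.

1. *Zeros of $v_j^-$.* On this branch $y_j\in(-\pi,0)$ is an injective function of $\Omega$. By (4), there is at most one zero for each $j$.

2. *Zeros of each difference $\lambda_j-\lambda_k$ that is not identically zero.* Such a zero gives a common point of the two curves
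$$q_i(\lambda)^2+(d_i\Omega-p_i)^2=a_i^2,\qquad i=j,k,$$
each of degree at most four. Since $q_iq_i'>0$ there, each complex curve is locally the graph of the analytic function $\lambda_i$. The common point is therefore isolated. Bézout's theorem allows at most $16$ for each pair.

3. *Zeros of $W_1,\dots,W_K$.* No $W_k$ is identically zero, because the $g_k$ are analytic and linearly independent. By induction, the $l$-th derivative of $\sqrt Q$ is $Q^{1/2-l}$ times a polynomial of degree at most $l$. Multiplying each column of $W_k$ by its $Q^{k-3/2}$ makes all entries polynomials of degree at most $2k$. So $W_k$ has at most $2k^2$ zeros.

There are $O(n^3)$ cut points. By Lemma 5, each carries at most $F_{n+1}$ stable points.

Between consecutive cut points, the family of admissible sets is constant and has at most $F_{n+1}$ members. Fix a member $U$. If $E_U\equiv0$, its operating points in that piece form a curve, so none is regular or stable. Otherwise Pólya's theorem gives at most $K-1\le n$ zeros in the piece. The total is $O(n^4F_{n+1})=O(n^4F_n)$.

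(c) At such a point, $u_j+v_j=2a_j\sin\beta_j\cos(\theta_j-\theta_h)>0$. So $v_j>0$ for all $j\in U$, and admissibility forces $|U|\le1$. Repeat the count in (b) with $n$ sets in place of $F_{n+1}$. $\square$

For a tree with prescribed positive $R/X$ ratios, let $N(\mathcal T)$ be the largest number of stable operating points of (1) over all remaining parameters.

**Corollary 1:** *If $\mathcal T$ has $n$ buses and $\ell$ leaves, then*

$$\max\big\{\varphi^{n-2},\ (3/4)^{\ell-2}\,2^{n-2}\big\}\le N(\mathcal T)\le2^{n-2}.$$

*Over lossy trees with $n$ buses, the largest value of $N(\mathcal T)$ is exactly $2^{n-2}$, and the smallest is $\varphi^{\,n+O(\log n)}$.*

**Proof:** For $k\ge1$ we have $F_{k+2}\ge\varphi^k$ and $F_{k+2}\ge2^k(3/4)^{k-1}$. Over the non-leaf buses, $\deg(i)-1$ sums to $n-2$ and $\deg(i)-2$ sums to $\ell-2$. Theorem 3 gives the lower bounds. The rest follows from Theorems 1, 2 and 4(b). $\square$

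*Discussion:* By Theorem 3, the bound $F_n$ in Theorem 4(a) is attained. The construction in Theorem 3 uses widely separated line admittances and some line angles above $90^\circ$. Theorem 4(c) shows that exponentially many stable points on a star cannot all have angles below $90^\circ$.

## 4 Examples

The following examples can be checked by hand. Both use the slack model, no filters, and $R=X$ on every line. Their parameters are in the Appendix. Since $\beta_i=\pi/4$, equations (3) and (4) reduce to

$$p_i+v_i+\sum_{c\text{ child of }i}u_c=0,\qquad u_i^2+v_i^2=a_i^2.$$

We use the fact that $s^3+c_2s^2+c_1s+c_0$ is stable exactly when its coefficients are positive and $c_2c_1>c_0$. By continuation, the stable points persist when the slack bus is replaced by an inverter with a small droop gain.

### 4.1 Four-Bus Path with Identical Lines

Solving from the far end gives $u_3=\pm0.001$ and $v_3>0.999$. Next, $v_2\in\{0.997,0.999\}$ and $0<|u_2|<0.078$. Finally, $v_1\in(0.842,0.998)$ and $0<|u_1|<0.54$. All eight sign patterns occur, and at each of them

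$$c_2=u_1+u_2+u_3+v_2+v_3>1.3,$$

$$c_1=v_3(u_1+v_2)+u_1u_2+u_3(u_1+u_2+v_2)>0.4.$$

Also $c_0=u_1u_2u_3$ has modulus below $10^{-4}$. So the four points with $u_1u_2u_3>0$ are stable, and the bound $2^{n-2}$ is attained.

### 4.2 Four-Bus Star

This is the topology on which two stable points were found in [6]. Our parameters give $v_1=23$, $v_2=-16$ and $u_1,u_2\in\{\pm2\}$. Three of the operating points are listed below.

| $(u_1,u_2)$ | $(u_h,v_h)$ | $\hat\chi(s)/2$ |
|---|---|---|
| $(2,2)$ | $(3,-4)$ | $s^3+13s^2+2s+6$ |
| $(-2,2)$ | $(-5,0)$ | $s^3+s^2+58s+10$ |
| $(-2,-2)$ | $(3,4)$ | $s^3+7s^2+2s+6$ |

All three are stable. By Theorem 4(a), no parameters or filters give this slack model more than $F_4=3$.

## 5 Conclusion

In the fixed-voltage model with positive damping, losses raise the largest number of stable operating points of a radial microgrid from one to exactly $2^{n-2}$. No radial topology avoids exponential growth in the worst case. The smallest rate is the golden ratio, and stars attain it. For the nine-bus radial topology simulated in [1], with line lengths, injections and gains free, the maximum lies between $72$ and $128$. The criterion based on critical lines certifies at most one of these points.

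The constructions are finely tuned, and we claim no stability margin that is uniform in $n$. It remains open whether $\prod_iF_{\deg(i)+1}$ is the exact maximum on every tree, and in particular whether the polynomial factor for islanded stars can be removed. Another open problem is to find how the counts change when voltage droop is included.

## Appendix: Test Systems

In both systems the slack bus is bus $0$.

| System | Bus $i$ | $par(i)$ | $a_i$ | $p_i$ | $d_i$ |
|---|---|---|---|---|---|
| Path | 1 | 0 | $1$ | $-0.92$ | 1 |
| Path | 2 | 1 | $1$ | $-0.998$ | 1 |
| Path | 3 | 2 | $1$ | $-\sqrt{1-10^{-6}}$ | 1 |
| Star | $h$ | 0 | $5$ | $0$ | 1 |
| Star | 1 | $h$ | $\sqrt{533}$ | $-23$ | 1 |
| Star | 2 | $h$ | $\sqrt{260}$ | $16$ | 2 |
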